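\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sech}{sech}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\PML}{P_{\mathrm{ML}}}
\newcommand{\kBD}{\kappa_{\mathrm{BD}}}
\newcommand{\kBA}{\kappa_{\mathrm{BA}}}

\begin{document}

\title{Best Performance of the Bounded Distance Decoder for Long Binary Codes with a Given Maximum-Likelihood Error Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bounded distance decoder turns some maximum-likelihood decoding errors into detected failures. We ask how well it can do this, over all binary codes of any rate with a given maximum-likelihood error rate $\PML$. The channel is AWGN with fixed noise variance, and the answers are asymptotic in the block length. When $\PML$ tends to a constant, the exact range of the total word error rate $P_w$ is found. When $\PML$ tends to zero subexponentially, the best tradeoff between $P_w$ and the undetected error rate $P_u$ is found on the logarithmic scale. Both answers depend on one explicit correlation coefficient, and random linear codes are optimal in both.
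\end{abstract}

\section{Introduction}

A receiver that must rarely deliver a wrong message can screen the output of its Maximum Likelihood (ML) decoder. The Bounded Distance (BD) decoder delivers the nearest codeword only if it lies within a radius $r_d$ of the received vector, and the Bounded Angle (BA) decoder tests the angle instead. If Voronoi cells were balls, the length of the noise vector would decide whether the ML decoder errs. The cells of a binary code are polyhedral cones, and one may ask how much of this ideal a well chosen code can keep. Among all binary codes with the same ML error rate, which has the best BD decoder, and how good is it?

The optimal incomplete decoder is due to Forney \cite{For68}, and it is considered together with the BD and BA decoders in \cite{DAPD08}. Andrews and Dolinar \cite{AD12} bound the BD error rates from above using the weight enumerator. Error exponents for spherical codes are given in \cite{Barg04}, and finite-length bounds for disjoint decoding spheres in \cite{Han25}. The radial shape of decision regions is used to estimate error rates in \cite{Chen07,Ord25}. Converses based on the code rate, such as \cite{Sha59,PPV10}, do not answer our question. At a fixed rate below capacity they give exponentially small bounds, even when the code at hand is still in its waterfall or on its error floor. Replacing the cell by a circular cone, as in \cite{Sha59}, does not answer it either, because binary cells turn out to be far from circular at high signal to noise ratio.

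We give lower bounds that hold for all long binary codes at a fixed noise variance, with no condition on rate, linearity or minimum distance. They cover ML error rates that are constant or subexponentially small, and they are met asymptotically by random linear codes. Informally, the reason is that once the information density of the channel realization is given, more noise energy does not make an ML error more likely, whatever the code.

\section{Performance Bounds}

A binary code is a set of $M\geq2$ equiprobable points of $\{\pm1\}^n$, $n\geq 2$. The noise variance $\sigma^2$ is fixed, and we write $s=1/\sigma^2=2RE_b/N_0$ and $\mu=\sqrt s$. Constants $c$ depend only on $s$ and may change from line to line.

Let $\Err$ be the event of an ML error, so $\PML=\Pr(\Err)$. Following \cite{AD12}, let $P_{tot}^>$ be the probability that the transmitted codeword fails the decoder's test, and $P_u^<$ the probability that it passes the test while $\Err$ occurs. In the second case the ML codeword passes too. Hence
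\[ P_w=P_{tot}^>+P_u^<, \qquad P_u\geq P_u^< . \]
The term $P_{tot}^>$ does not depend on the code.

Let $\varphi$, $\Phi$ and $Q=1-\Phi$ be the standard normal density, distribution and tail. For $T\sim\mathcal N(\mu,1)$ put
\[ g(t)=\ln(1+e^{-2\mu t}),\quad C=\ln2-\E g(T),\quad V=\mathrm{Var}\,g(T),\quad m=1-\E\tanh(\mu T). \]
Here $C$ and $V$ are the capacity and dispersion of the binary-input channel, and $m$ is the minimum mean square error for one uncoded bit. Define
\[ \kBD=\frac{s\,m}{\sqrt{2V}},\qquad \kBA=\kBD\sqrt{\frac{s+2}{s}} . \]
We will see that both lie in $(0,1)$. Finally, let $\Psi_\kappa(a,b)=\Pr(G_1>a,\ G_2\leq b)$, where $G_1,G_2$ are jointly Gaussian standard variables with correlation $\kappa$.

\begin{theorem}\label{th:const}
Take any binary code, and either the BD decoder with any $r_d>0$ and $\kappa=\kBD$, or the BA decoder with any angle in $(0,\pi)$ and $\kappa=\kBA$. Define $a,b$ by $\PML=Q(a)$ and $P_{tot}^>=Q(b)$. Then
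\[ \Psi_\kappa(a,b)-c\,n^{-1/4}\sqrt{\ln n}\ \leq\ P_u^<\ \leq\ \Psi_0(a,b). \]
Conversely, for fixed real $a,b$, each value in $[\Psi_\kappa(a,b),\Psi_0(a,b)]$ is the limit of $P_u^<$ along a sequence of linear codes and decoders with $n\to\infty$, $\PML\to Q(a)$ and $P_{tot}^>\to Q(b)$.
\end{theorem}

\begin{theorem}\label{th:small}
Consider the BD decoder. Let $\kappa=\kBD$, fix $0\leq\beta\leq1$, and put
\[ \gamma=1+\frac{(\kappa-\beta)_+^2}{1-\kappa^2}. \]
Take any sequence of binary codes with $n\to\infty$, $\PML\to0$ and $\ln(1/\PML)=o(n)$. If the radii are such that $P_w\leq1/2$ and $P_w\leq\PML^{\beta^2+o(1)}$, then
\[ P_u\geq\PML^{\gamma+o(1)}. \]
Conversely, for any $\epsilon_n\to0$ with $\ln(1/\epsilon_n)=o(n)$, there are linear codes and radii satisfying these conditions with $\PML=\epsilon_n^{1+o(1)}$ and $P_u=\PML^{\gamma+o(1)}$.
\end{theorem}

Here $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. Besides the Berry--Esseen theorem, we use the moderate deviation theorem \cite[Section 3.7]{DZ98}. For i.i.d.\ centered variables $\xi_i$ with variance $v>0$ and a moment generating function finite near zero, it states that
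\begin{equation}\label{eq:md}
\Pr\Big(n^{-1/2}\sum_{i=1}^n\xi_i>x\Big)=e^{-(1+o(1))x^2/2v}\qquad\text{if }x\to\infty,\ x=o(\sqrt n).
\end{equation}

\subsection{Three Statistics of the Noise}

Rescale so that the received vector is $Y=\mu X+Z$, where $X$ is the transmitted codeword and $Z$ has the standard Gaussian density $\phi$ on $\mathbb R^n$. The variables $T_i=X_iY_i$ are independent copies of $T$. For a function $h$, write $\overline h=\frac1n\sum_ih(T_i)$.

Let $\alpha=0$ for the BD decoder and $\alpha=2/\mu$ for the BA decoder, and put
\[ f(t)=\frac{g(t)-\E g(T)}{\sqrt V},\qquad u(t)=\frac{(t-\mu)^2-1-\alpha(t-\mu)}{\sqrt{2+\alpha^2}} . \]
Both have mean $0$ and variance $1$. Since $g'(t)=-\mu(1-\tanh\mu t)$, we have
\begin{equation}\label{eq:even}
g'(t)\varphi(t-\mu)=-\mu e^{-s/2}\varphi(t)\sech(\mu t).
\end{equation}
This is even in $t$, so $\E[Tg'(T)]=0$. Gaussian integration by parts then gives
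\[ \E[u(T)f(T)]=\frac{\E[(T-\mu-\alpha)g'(T)]}{\sqrt{(2+\alpha^2)V}}=\frac{\mu(\mu+\alpha)m}{\sqrt{(2+\alpha^2)V}}=\kappa \]
for each decoder. As $g$ is not a polynomial, $0<\kappa<1$. Put $\kappa'=\sqrt{1-\kappa^2}$, $\rho=(u-\kappa f)/\kappa'$, and
\[ S=\sqrt n\,\overline f,\qquad W=\sqrt n\,\overline\rho,\qquad U=\sqrt n\,\overline u=\kappa S+\kappa'W . \]
The variables $S$ and $W$ are uncorrelated, with variance $1$.

The transmitted codeword passes the BD test exactly when $U\leq b'$, where $b'=(r_d^2/\sigma^2-n)/\sqrt{2n}$. For the BA test, let $\Theta$ be the angle between $X$ and $Y$, and let $z(t)=t-\mu$. Outside an event of probability $O(1/n)$, both $\overline z$ and $\overline{z^2}-1$ are $O(\sqrt{(\ln n)/n})$, and then
\[ \cot\Theta=\frac{\mu+\overline z}{\sqrt{\overline{z^2}-(\overline z)^2}}=\mu-\frac{\mu\sqrt{2+\alpha^2}}{2\sqrt n}\,U+O\Big(\frac{\ln n}{n}\Big). \]
By the Berry--Esseen theorem, passing the BA test therefore differs from an event $\{U\leq b'\}$ by probability $O(n^{-1/2}\ln n)$, uniformly in the angle.

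For $G$ standard normal, define the Stein kernel of $\rho$,
\[ \tau(t)=\int_0^1\E\,\rho'\big((1-r)\mu+rt+\sqrt{1-r^2}\,G\big)\,dr . \]
The $r$-derivative of $\E\rho((1-r)\mu+rt+\sqrt{1-r^2}G)$ is $(t-\mu)\E\rho'-r\E\rho''$. Integrating over $r$ gives
\begin{equation}\label{eq:kernel}
(t-\mu)\tau-\tau'=\rho .
\end{equation}
Integration by parts now shows that
\begin{equation}\label{eq:means}
\E[\tau(T)\rho'(T)]=\E[\rho(T)^2]=1,\qquad \E[\tau(T)f'(T)]=\E[\rho(T)f(T)]=0 .
\end{equation}
Let $\omega(t)=(\tau(t)+\tau(-t))/2$ be the even part of $\tau$.

\begin{lemma}\label{lem:one}
The functions $|\omega|$ and $|\omega'|$ are bounded by a constant $K$, and for every real $L$,
\[ \int\omega(t)\varphi(t)\sech(\mu t+L)\,dt\geq0 . \]
\end{lemma}

\begin{proof}
With $H_r(v)=\E\tanh(\mu(v+\sqrt{1-r^2}G))$, we have
\[ \kappa'\tau(t)=\frac{t-\mu-\alpha}{\sqrt{2+\alpha^2}}+\frac{\kappa\mu}{\sqrt V}\int_0^1\Big(1-H_r\big((1-r)\mu+rt\big)\Big)\,dr . \]
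The linear term in $t$ drops out of $\omega$, which gives the bounds. The function $H_r'$ is a convolution of even log-concave functions, so it is even and nonincreasing on $[0,\infty)$. For $t\geq0$ it follows that $H_r'((1-r)\mu+rt)\leq H_r'((1-r)\mu-rt)$. Hence $\omega$ is nondecreasing in $|t|$.

By (\ref{eq:even}) and (\ref{eq:means}), $\omega$ has mean zero under the density proportional to $\varphi(t)\sech(\mu t)$. The even part of $\sech(\mu t+L)$ is
\[ \sech(\mu t)\cdot\frac{\cosh L\,\cosh^2\mu t}{\cosh^2\mu t+\sinh^2L}, \]
and the second factor is nondecreasing in $|t|$. Two nondecreasing functions of $|t|$ have nonnegative covariance, which proves the inequality.
\end{proof}

An inequality that holds for one bit under every prior can often be passed to all codes, as in the channel comparisons of K\"orner and Marton \cite{KM77}. The next lemma does this for Lemma \ref{lem:one}. For two codewords, let $D$ be the set of positions where they differ, and let $w=|D|$. Let $\pi(\cdot|y)$ be the posterior distribution on the code. Given $(X,Y)$, draw a second codeword $X'$ from $\pi(\cdot|Y)$.

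\begin{lemma}\label{lem:pair}
For every code and every $\lambda>0$, the pair $(X,X')$ satisfies
\[ \Pr\Big(X'\neq X,\ \sum_{i\in D}\omega(Y_i)\leq-\lambda K\sqrt w\Big)\leq e^{-\lambda^2/2}. \]
\end{lemma}

\begin{proof}
Condition on $X=x$ and $X'=x'\neq x$. The density of $Y$ is then proportional to
\[ \frac{\phi(y-\mu x)\,\phi(y-\mu x')}{\sum_{x''}\phi(y-\mu x'')}, \]
where the sum is over the code. Fix $j\in D$ and all coordinates except $y_j$. The numerator is proportional to $\varphi(y_j)^2$. The denominator is $\varphi(y_j)(A_+e^{\mu y_j}+A_-e^{-\mu y_j})$ with $A_\pm>0$. So the conditional density of $Y_j$ is proportional to $\varphi(y_j)\sech(\mu y_j+L)$ for some $L$.

By Lemma \ref{lem:one}, $\omega(Y_j)$ has nonnegative mean given all the other coordinates, and hence given any subset of them. The partial sums over $D$ thus form a submartingale with steps bounded by $K$. The Azuma--Hoeffding inequality completes the proof.
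\end{proof}

\subsection{The Boundary of the Voronoi Cell}

As in the work of Tillich and Z\'emor \cite{TZ04}, we study the Gaussian measure of the cell boundary. In the coordinates $t_i=x_iy_i$, the cell of $x$ is the intersection of the half-spaces $\sum_{i\in D}t_i\geq0$, one for each codeword $x'\neq x$. Let $F_{xx'}$ be the set of $y$ at which $x$ and $x'$ are both nearest codewords. On triples $(x,x',y)$ with $y\in F_{xx'}$, define the measure
\[ d\nu=\frac{\phi(y-\mu x)}{M\sqrt w}\,dA(y), \]
where $dA$ is $(n-1)$-dimensional area. It is invariant under exchanging $x$ and $x'$. Functions of $t$, such as $S$ and $W$, are evaluated at a triple by setting $t_i=x_iy_i$.

Let $v_1,\dots,v_n$ be locally Lipschitz functions of $t$ which, with their derivatives, grow at most polynomially. The divergence theorem on the complement of each cell gives
\begin{equation}\label{eq:div}
\E\Big[1_\Err\sum_{i=1}^n\Big(\frac{\partial v_i}{\partial t_i}-(T_i-\mu)v_i\Big)\Big]=\int\sum_{i\in D}v_i\,d\nu .
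\end{equation}

Next, if $\psi=\psi(S,W)>0$ and $\ln\psi$ is $\sqrt n$-Lipschitz, then
\begin{equation}\label{eq:prism}
\int\psi\,d\nu\leq c\,\E[1_\Err\psi].
\end{equation}
To see this we use a device of Nazarov \cite{Naz03}. Move each point of $F_{xx'}$ a distance $h\in(0,1/\sqrt w]$ along the outward normal. The resulting prisms lie outside the cell of $x$, and by convexity they are disjoint up to null sets. The facet's hyperplane is at distance $\mu\sqrt w$ from $\mu x$, so the move adds $2\mu\sqrt w\,h+h^2\leq2\mu+1$ to $\sum(t_i-\mu)^2$. It changes $\sum t_i$ by at most $1$ and $\sum g(t_i)$ by at most $2\mu$. Thus the Gaussian density and $\psi$ change by bounded factors, and integrating over $h$ gives (\ref{eq:prism}).

We now carry Lemma \ref{lem:pair} over to the boundary.

\begin{lemma}\label{lem:bad}
For $\lambda>0$, let $\mathcal B$ be the set of triples with $\sum_{i\in D}\omega(y_i)\leq-(\lambda+1)K\sqrt w$. Then
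\[ \int_{\mathcal B}w\,d\nu\leq c\,\big(ne^{-\lambda^2/4}+e^{-n/4}\big). \]
\end{lemma}

\begin{proof}
This time, move the boundary point $y$ to $y'=y+hx$. Every sum $\sum_{i\in D}t_i$ increases strictly with $h$, so for each $x$ the map $(y,h)\mapsto y'$ is one-to-one. Its Jacobian is $\sqrt w$. In these coordinates, the law of $(X,Y)$ is
\begin{equation}\label{eq:coords}
w\,e^{-h\zeta-nh^2/2}\,d\nu\,dh,\qquad\text{where }\zeta=\sum_i(x_iy_i-\mu).
\end{equation}
For $\zeta>n$ and $-1\leq h\leq-1/2$ the exponent is at least $3n/8$. The total probability is $1$, so $\int_{\zeta>n}w\,d\nu\leq2e^{-3n/8}$.

Let $\mathcal G$ be the event swept out by the triples in $\mathcal B$ with $\zeta\leq n$, as $h$ ranges over $(0,1/n]$. By (\ref{eq:coords}),
\[ \int_{\mathcal B,\ \zeta\leq n}w\,d\nu\leq e^{3/2}\,n\Pr(\mathcal G). \]
At a point $(x,y')$ of $\mathcal G$, the word $x$ is the unique ML codeword, and there is a codeword $x'\neq x$ with
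\[ \frac{\pi(x'|y')}{\pi(x|y')}=e^{-2\mu hw}\geq e^{-2\mu},\qquad\sum_{i\in D}\omega(y_i')\leq-\lambda K\sqrt w . \]
The second inequality holds because the move changes the sum by at most $Kwh\leq K$.

Put $\delta=e^{-\lambda^2/4}$. Given $Y$, the ML decoder is correct with probability $\max_x\pi(x|Y)$. So the part of $\mathcal G$ on which $\pi(X|Y)\leq\delta$ has probability at most $\delta$. On the rest of $\mathcal G$, the draw $X'$ equals the above $x'$ with conditional probability at least $e^{-2\mu}\delta$. By Lemma \ref{lem:pair}, that part has probability at most $e^{2\mu}\delta^{-1}e^{-\lambda^2/2}$. Hence $\Pr(\mathcal G)\leq(1+e^{2\mu})\delta$.
\end{proof}

Both lower bounds come from the following inequality. Subscripts on $\psi$ denote partial derivatives.

\begin{lemma}\label{lem:main}
Let $\psi(S,W)$ be Lipschitz, with values in $[0,1]$, and continuously differentiable off the line $U=b'$. For every code and every $\lambda\geq1$,
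\begin{multline*}
\E\Big[1_\Err\big(\overline{\tau\rho'}\,\psi_W+\overline{\tau f'}\,\psi_S-W\psi\big)\Big]\\
\geq-\frac{c}{\sqrt n}\left(\lambda\Big(\int\psi\,d\nu\int w\psi\,d\nu\Big)^{1/2}+ne^{-\lambda^2/4}+e^{-n/4}\right).
\end{multline*}
\end{lemma}

\begin{proof}
The set $\{U=b'\}$ is contained in a sphere in $\mathbb R^n$, so the chain rule applies almost everywhere. Take $v_i=\tau(t_i)\psi/\sqrt n$ in (\ref{eq:div}). By (\ref{eq:kernel}), the expectation in the lemma equals
\[ \frac1{\sqrt n}\int\psi\sum_{i\in D}\tau(t_i)\,d\nu . \]
Exchanging $x$ and $x'$ changes the sign of $t_i$ for $i\in D$. This leaves $S$ and $W$ unchanged, because the odd parts of $f$ and $u$ are linear and $\sum_{i\in D}t_i=0$ on $F_{xx'}$. Since $\nu$ is invariant, we may replace $\tau(t_i)$ by $\omega(y_i)$.

Off $\mathcal B$ we have $\sum_{i\in D}\omega(y_i)\geq-2\lambda K\sqrt w$, and we apply the Cauchy--Schwarz inequality to $\int\psi\sqrt w\,d\nu$. On $\mathcal B$ the sum is at least $-Kw$, and we apply Lemma \ref{lem:bad}.
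\end{proof}

\subsection{Bounds for All Codes}

Put $q=(b'-\kappa S)/\kappa'$, so that $U\leq b'$ exactly when $W\leq q$.

\begin{proof}[Proof of the bounds in Theorem \ref{th:const}]
We take for $\psi$ the solution of Stein's equation
\[ \psi_W-W\psi=1\{W\leq q\}-\Phi(q),\qquad\text{namely}\quad\psi=\frac{\Phi(\min(W,q))\,Q(\max(W,q))}{\varphi(W)} . \]
It satisfies $0<\psi\leq\sqrt{2\pi}/4$ and $|\psi_W|\leq1$ \cite[Lemma 2.3]{CGS11}. For $W<q$ we have $|\partial\psi/\partial q|=\Phi(W)\varphi(q)/\varphi(W)\leq1$, because $\varphi(q)\leq\varphi(W)$ if $W\geq0$, and $\Phi(W)/\varphi(W)\leq\sqrt{\pi/2}$ if $W<0$. The case $W>q$ is symmetric. So $\psi$ is Lipschitz in $(S,W)$, uniformly in $b'$.

Taking the constant function in (\ref{eq:prism}) gives $\int d\nu\leq c$, and $v_i=1$ in (\ref{eq:div}) gives $\int w\,d\nu\leq\sqrt n$. By (\ref{eq:means}), the averages $\overline{\tau\rho'}$ and $\overline{\tau f'}$ differ from $1$ and $0$ by $O(n^{-1/2})$ in mean absolute value. Lemma \ref{lem:main} with $\lambda=2\sqrt{\ln n}$ therefore gives
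\[ \Pr(\Err,\ U\leq b')\geq\E[1_\Err\,h(S)]-c\,n^{-1/4}\sqrt{\ln n},\qquad h(S)=\Phi(q). \]
The function $h$ is decreasing, with values in $[0,1]$. Hence, by the Berry--Esseen theorem,
\begin{align*}
\E[1_\Err\,h(S)]&\geq Q(a)h(a)-\E\big(h(a)-h(S)\big)_+\\
&=\int_a^\infty h(r)\varphi(r)\,dr+O(n^{-1/2})=\Psi_\kappa(a,b')+O(n^{-1/2}).
\end{align*}
For either decoder, $\Pr(\Err,U\leq b')$ differs from $P_u^<$ by $O(n^{-1/2}\ln n)$. Likewise $|\Psi_\kappa(a,b')-\Psi_\kappa(a,b)|\leq|\Phi(b')-\Phi(b)|=O(n^{-1/2}\ln n)$. This proves the lower bound.

For the upper bound with the BD decoder, condition on $X$ and on the direction of $Z$. These are independent of $\|Z\|$. As the cell is convex, $\Err$ is an increasing event in $\|Z\|$, while passing the test is a decreasing one. The two are negatively correlated, and averaging gives $P_u^<\leq\PML(1-P_{tot}^>)=\Psi_0(a,b)$. For the BA decoder, condition on $X$ and on the direction of the component of $Z$ orthogonal to $X$. The cell is a convex cone, so the same argument applies with $\Theta$ in place of $\|Z\|$.
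\end{proof}

\begin{proof}[Proof of the bound in Theorem \ref{th:small}]
Write $\PML=Q(a)=e^{-(1+o(1))a^2/2}$, so that $a\to\infty$ and $a=o(\sqrt n)$. Since $\Pr(U>b')\leq P_w$, we have $\liminf b'/a\geq\beta$. This follows from (\ref{eq:md}) if $\beta>0$, and from $P_w\leq1/2$ if $\beta=0$. We will bound $P_u^<$, which can only decrease when the radius is reduced, so we may assume $b'/a\to\beta$.

Fix $\eta\in(0,1)$ and a large constant $B$, and put
\[ \psi=\exp\Big(-\int_q^{\max(q,W)}\big(\min(r_-,Ba)+\eta a\big)\,dr\Big),\qquad I=\E[1_\Err\psi]. \]
Then $0<\psi\leq1$, and $\ln\psi$ is $O(a)$-Lipschitz in $(S,W)$. In this proof the constants in $O(\cdot)$ may depend on $B$, but those called $c$ do not.

By (\ref{eq:md}), both $|S|$ and $|W|$ are at most $(1+\eta)a$ outside an event of probability $o(\PML)$. When they are, and $n$ is large,
\[ -\ln\psi\leq\tfrac12q_-^2+\eta a(W-q)_+\leq(\gamma-1+c\eta)\,a^2/2 . \]
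So for large $n$, whatever the value of $B$,
\begin{equation}\label{eq:I}
I\geq\PML^{\gamma+c\eta}.
\end{equation}

Let $\Omega$ be the event that $\sqrt n\,|\overline h-\E h(T)|\leq Ba$ for each of the five functions $h=z,\rho,\rho',\tau\rho',\tau f'$. These grow at most quadratically, so (\ref{eq:md}) applies to them. By (\ref{eq:I}) we can fix $B$ so large that $\Pr(\Omega^c)=o(I^2)$.

Inequality (\ref{eq:prism}) gives $\int\psi\,d\nu=O(I)$. Taking $v_i=\psi$ in (\ref{eq:div}) gives
\[ \int w\psi\,d\nu=\sqrt n\,\E\Big[1_\Err\big(\overline{f'}\,\psi_S+\overline{\rho'}\,\psi_W-\sqrt n\,\overline z\,\psi\big)\Big]=O(a\sqrt n\,I). \]
Indeed, the integrand is $O(a\psi)$ on $\Omega$. Its $L^2$ norm is $O(a)$, so $\Omega^c$ contributes $o(aI)$ to the expectation.

Now apply Lemma \ref{lem:main} with $\lambda^2=8\ln(n/I)=O(a^2+\ln n)$. As $I=e^{-o(n)}$, the right side has size
\[ O\big(\lambda\sqrt a\,n^{-1/4}I+n^{-1/2}I\big)=o(aI). \]
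On the left side, $\Omega^c$ again contributes $o(aI)$. On $\Omega$ we have $\overline{\tau\rho'}=1+o(1)$ and $\overline{\tau f'}=o(1)$ uniformly. Therefore
\[ \E\big[1_\Err1_\Omega(\psi_W-W\psi)\big]\geq-o(aI). \]
On $\Omega$, the quantity $\psi_W-W\psi$ equals $-(W_++\eta a)\psi$ if $W>q$. If $W<q$, then $\psi=1$ and it equals $-W\leq Ba$. In both cases it is at most $-\eta a\psi+(B+1)a\,1\{U\leq b'\}$. Substituting, we obtain
\[ (B+1)P_u^<\geq(\eta-o(1))\,I . \]
The bound follows from (\ref{eq:I}), since $\eta$ is arbitrary.
\end{proof}

\subsection{Codes That Meet the Bounds}

We use the usual threshold arguments for the information density \cite{PPV10},
\[ \imath(x;y)=\ln\frac{\phi(y-\mu x)}{p(y)}=\sum_i\big(\ln2-g(x_iy_i)\big), \]
where $p$ is the output density for uniform input bits. Note that $\imath(X;Y)=nC-\sqrt{nV}S$. Given $a=o(\sqrt n)$ and $\Delta>0$, let
\[ k=\Big\lfloor\frac{nC-a\sqrt{nV}}{\ln2}\Big\rfloor,\qquad M=2^k,\qquad\xi=\frac{\Delta+1}{\sqrt{nV}} . \]

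For any code of size $M$, the probability that ML decoding is correct and $\imath(X;Y)\leq\ln M-\Delta$ is at most $e^{-\Delta}$. This is because $\phi(y-\mu x)/M\leq e^{-\Delta}p(y)$ on that event, and the cells are disjoint up to null sets.

Also, $e^{\imath(x;y)}$ has average $1$ over $x\in\{\pm1\}^n$. So at most $2^ne^{-\Delta}/M$ words have $\imath(x;y)>\ln M+\Delta$. A uniformly chosen linear $(n,k)$ code contains any given nonzero word with probability at most $M/2^n$, and by linearity we may suppose the zero word is sent. Hence for some linear code, the probability that an incorrect codeword exceeds this threshold is at most $e^{-\Delta}$. For that code, outside an event of probability $2e^{-\Delta}$,
\begin{equation}\label{eq:sandwich}
S>a+\xi\ \Longrightarrow\ \Err\ \Longrightarrow\ S\geq a-\xi .
\end{equation}

If the BD decoder delivers an incorrect codeword $\hat x$, then
\[ \imath(\hat x;Y)-\imath(X;Y)=\tfrac12\big(\|Z\|^2-\|Y-\mu\hat x\|^2\big)\geq\sqrt{n/2}\,(U-b')_+ . \]
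A linear estimate of a bit shows that $m\leq1/(1+s)$, so $\kBD\leq1/\sqrt{2V}$. Outside the same event, an undetected BD error therefore implies
\begin{equation}\label{eq:undet}
S\geq a-\xi+\theta(U-b')\qquad\text{for every }\theta\in[0,\kBD].
\end{equation}

\begin{proof}[Proof of the converse part of Theorem \ref{th:const}]
Take $a$ fixed and $\Delta=n^{1/4}$, and choose the test so that $P_{tot}^>=Q(b)$. By (\ref{eq:sandwich}) and the central limit theorem for $(S,U)$, we have $\PML\to Q(a)$ and $P_u^<\to\Psi_\kappa(a,b)$.

For the other values, form the direct sum of such a code, with parameter $a_1$, and a fixed linear code whose ML decoder is correct with probability $p_0$. Then
\[ \PML\to1-p_0\Phi(a_1),\qquad P_u^<\to(1-p_0)\Phi(b)+p_0\Psi_\kappa(a_1,b). \]
A direct sum of $j$ repetition codes of length $w$ has $p_0=\Phi(\mu\sqrt w)^j$, and these values are dense in $[0,1]$. The set of attainable limits is closed, by a diagonal argument. So we may set $p_0=\Phi(a)/\Phi(a_1)$. As $a_1$ runs from $a$ to $\infty$, the second limit moves continuously from $\Psi_\kappa(a,b)$ to $\Psi_0(a,b)$.
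\end{proof}

\begin{proof}[Proof of the converse part of Theorem \ref{th:small}]
Take $a=\sqrt{2\ln(1/\epsilon_n)}$, $\Delta=a^{3/2}n^{1/4}$ and $b'=\beta a+1$. Then $\xi=o(a)$ and $\Delta/a^2\to\infty$. By (\ref{eq:sandwich}) and (\ref{eq:md}), $\PML=\epsilon_n^{1+o(1)}$. Also $P_w\leq\PML+\Pr(U>b')$, so $P_w$ meets the conditions of the theorem for large $n$.

Use (\ref{eq:undet}) with $\theta=(\kappa-\beta)_+/(1-\kappa\beta)\in[0,\kappa]$. The variable $S-\theta U$ has variance $1-2\theta\kappa+\theta^2$, so (\ref{eq:md}) gives
\[ P_u\leq\exp\Big(-(1+o(1))\frac{a^2}{2}\cdot\frac{(1-\theta\beta)^2}{1-2\theta\kappa+\theta^2}\Big). \]
The last fraction is $1$ if $\beta\geq\kappa$, and $(1-2\kappa\beta+\beta^2)/(1-\kappa^2)$ otherwise. In both cases it equals $\gamma$. The matching lower bound was proved above.
\end{proof}

\section{Examples}

Table \ref{tab} lists the constants, evaluated by numerical integration. It also lists $\sqrt{s/(s+2)}$, the correlation between the distance and angle statistics. This is the value $\kBD$ would have if Voronoi cells could be circular cones, in which case $\kBA$ would be $1$.

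\begin{table}[h]
\centering
\begin{tabular}{cccccc}
$s$ & $E_b/N_0$ at rate $1/2$ & $\kBD$ & $\sqrt{s/(s+2)}$ & $\kBA$ & $1/(1-\kBD^2)$\\ \hline
1 & 0 dB & 0.56 & 0.58 & 0.98 & 1.5\\
2 & 3 dB & 0.65 & 0.71 & 0.91 & 1.7\\
4 & 6 dB & 0.59 & 0.82 & 0.73 & 1.5\\
8 & 9 dB & 0.34 & 0.89 & 0.38 & 1.1
\end{tabular}
\caption{Correlation coefficients for binary codes and for circular cones}
\label{tab}
\end{table}

The cone value tends to $1$ as $s\to\infty$, but both binary constants tend to $0$. Indeed, (\ref{eq:even}) gives $m\leq e^{-s/2}$, and $V\geq C^2Q(\sqrt s)$ because $g(T)\geq\ln2$ when $T\leq0$. So at high signal to noise ratio the two bounds of Theorem \ref{th:const} nearly meet. For every long binary code, the ML error event is then nearly independent of whether the transmitted codeword passes either test.

Since $\kBD$ is continuous in $s$, is less than $1$, and also tends to $0$ as $s\to0$, it has a maximum below $1$. Numerically this maximum is about $0.65$. Under the hypotheses of Theorem \ref{th:small}, a BD decoder with $P_w\leq\PML^{0.43}$ therefore has $P_u=\PML^{1+o(1)}$, and gains nothing on the logarithmic scale. Even with $P_w$ as large as $1/2$, it cannot bring $P_u$ below $\PML^{1.75}$ for long codes.

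These results are asymptotic. We have not evaluated the constant $c$, so they make no numerical claim about short codes such as the $(8,4)$ and $(128,64)$ codes of \cite{AD12}. They also leave open the case of exponentially small $\PML$. For constant $\PML$ they determine the best $P_w$ and $P_u^<$, but give only a lower bound on $P_u$.

\end{document}
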